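# The approximability of terminal-regions decompositions for Steiner tree problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Terminal-regions decompositions provide lower bounds for the preprocessing of Steiner tree problems. Finding the decomposition with the best bound is $\mathcal{NP}$-hard, and this article determines how well it can be approximated. The classical Voronoi decomposition has ratio 2. We obtain ratio $3/2$ in polynomial time and, for the bounds used in preprocessing, ratio $3/2+\varepsilon$ in near-linear time. By a recent hardness theorem for vertex cover, no constant below $3/2$ is possible unless $\mathcal P=\mathcal{NP}$, even on weighted two-layer grids. On graphs that exclude a fixed minor, the same bounds admit an efficient polynomial-time approximation scheme, which runs in near-linear time on planar graphs. Together with an exact algorithm for bounded treewidth, this classifies the problem on all minor-closed graph classes.

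## 1 Introduction

A bound-based reduction for the *Steiner tree problem in graphs* (SPG) deletes a vertex or edge by showing that an optimal tree containing it would be too expensive. Polzin and Vahdati Daneshmand [14] derived such tests from the Voronoi regions of the terminals. Rehfeldt and Koch [15] observed that any partition into connected regions with one terminal each can be used instead. The strength of such a *terminal-regions decomposition* is the sum of its radii with the $\alpha$ largest left out, where $\alpha$ is 2 or 3, depending on the test. They showed that maximizing this sum is $\mathcal{NP}$-hard and turned to heuristics [15, 16]. How much of the possible gain over the Voronoi regions can an efficient algorithm secure? This question does not seem to have been studied, and we answer it as follows.

- For every $\alpha$, ratio $3/2$ can be achieved in polynomial time. For fixed $\alpha$ and $\varepsilon$, ratio $3/2+\varepsilon$ can be achieved in near-linear time (Proposition 5).
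- For every fixed $\alpha$, each constant ratio below $3/2$ is $\mathcal{NP}$-hard (Proposition 6). This rests on the vertex cover theorem of the preprint [12]. None of the algorithmic results depends on it.
- For fixed $\alpha$ and graphs that exclude a fixed minor, there is an approximation scheme with running time $2^{\mathrm{poly}(1/\varepsilon)}n^{O(1)}$. On planar graphs the time is $2^{\mathrm{poly}(1/\varepsilon)}n\log^2 n$ (Proposition 9).

Two earlier results are close. Eppstein [8] maximizes a sum of radii in polynomial time, subject to any two radii adding up to at most the distance of their centers. That problem is a linear program. Here the regions only have to be vertex-disjoint, which is a weaker and non-convex condition. Pilipczuk, van Leeuwen, and Wiese [13] give a quasi-polynomial approximation scheme for packing weighted connected subgraphs of a planar graph. Through Proposition 2 below, it yields a quasi-polynomial scheme for the planar case of our problem. Proposition 9 improves this to near-linear time.

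### 1.1 Notation

An SPG instance consists of a simple, connected, undirected graph $G=(V,E)$, costs $c:E\to\mathbb Q_{>0}$, and terminals $T\subseteq V$. Set $n:=|V|$, $m:=|E|$, and $s:=|T|$, and assume $s\ge2$. The shortest-path distance is denoted by $d$, and

$$B(t,\rho):=\{v\in V\mid d(t,v)<\rho\}$$

is the *ball* of radius $\rho$ around $t$. A non-empty ball contains its center and induces a connected subgraph. For $x\in\mathbb R^T$ and $U\subseteq T$ we write $x(U):=\sum_{t\in U}x_t$. Inequalities, minima, and maxima of vectors are componentwise. All algorithms are deterministic, and arithmetic operations count as one step.

A *decomposition* is a partition $H=\{H_t\mid t\in T\}$ of $V$ in which each $H_t$ contains $t$ and induces a connected subgraph. Its radii are

$$r_H(t):=\min\{d(t,v)\mid v\notin H_t\}.$$

Let $\alpha$ be an integer with $0\le\alpha<s$, and let $f(x)$ be the sum of the $s-\alpha$ smallest entries of $x\in\mathbb R^T$. Define

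$$C_H:=f(r_H),\qquad C^\star:=\max_H C_H.$$

An algorithm has *ratio* $\gamma$ if it always returns a decomposition with $C_H\ge C^\star/\gamma$. Each bound in [15, Propositions 1–3] is $C_H$ plus a non-negative term that does not depend on $H$, so our guarantees carry over to those bounds. Finally, we fix a Voronoi decomposition, which assigns each vertex to a nearest terminal, and denote its value by $C_{Vor}$.

## 2 Decompositions for general graphs

This section first restates the problem as a packing problem for balls. It then describes an algorithm that performs well whenever the Voronoi decomposition performs badly.

### 2.1 From regions to balls

For $t\in T$ let $\nu_t:=\min\{d(t,u)\mid u\in T\setminus\{t\}\}$. The Voronoi decomposition and $\nu$ can be computed in time $O(m+n\log n)$, as in [11]. Indeed, $\nu_t$ is the minimum of $d(t,v)+c(\{v,w\})+d(w,u)$ over all edges $\{v,w\}$ that lead from the Voronoi region of $t$ to that of another terminal $u$.

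Call $r\in\mathbb R^T$ **admissible** if $0\le r\le\nu$ and the balls $B(t,r_t)$ are pairwise disjoint. Every non-negative vector below an admissible one is admissible.

**Proposition 1.**

1. *For each decomposition $H$ the vector $r_H$ is admissible.*
2. *For each admissible $r$, a decomposition with $r_H\ge r$ can be computed in time $O(m\log n)$.*
3. *The radii of the Voronoi decomposition are at least $\nu/2$.*

*Proof.* The first statement holds because $B(t,r_H(t))\subseteq H_t$ and $H_t$ contains no other terminal.

For the second, $r\le\nu$ implies that no ball contains a terminal other than its center. Hence the connected sets $B(t,r_t)\cup\{t\}$ are pairwise disjoint. Compute them by truncated runs of Dijkstra's algorithm, and extend them to a decomposition by one graph search.

For the third, let $v$ lie in the Voronoi region of $u\neq t$. Then $\nu_t\le d(t,v)+d(v,u)\le 2d(t,v)$. □

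It follows that

$$C^\star\le f(\nu)\le 2C_{Vor}.\tag{1}$$

The factor 2 is tight for the Voronoi decomposition. To see this, join a terminal $z$ to many terminals $t_i$ by paths $z,v_i,t_i$ with edge costs $1$ and $1+\eta$, for small $\eta>0$. The Voronoi radius of $t_i$ is $1+\eta$, whereas assigning $v_i$ to $t_i$ gives radius $2+\eta$.

The next proposition replaces the omission of the $\alpha$ largest radii by a common cap on all radii. For $0\le b\le\nu$ define

$$\operatorname{opt}(b):=\max\{r(T)\mid r\text{ admissible},\ r\le b\}.$$

Let $\mu$ be the $(s-\alpha)$-th smallest entry of $\nu$. For $0<\lambda\le\mu$ set

$$b^\lambda_t:=\min\{\nu_t,\lambda\},\qquad \Phi(\lambda):=\operatorname{opt}(b^\lambda)-\alpha\lambda.$$

**Proposition 2.**

1. *If $r\le b^\lambda$ and $r\le r_H$, then $C_H\ge r(T)-\alpha\lambda$.*
2. *It holds that $b^\lambda(T)-\alpha\lambda\le 2C_{Vor}$ and $\mu\le2C_{Vor}$.*
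3. *Some $\lambda\in(0,\mu]$ of the form $d(t,v)$ satisfies $\Phi(\lambda)\ge C^\star$.*
4. *For each integer $q\ge1$, some $\lambda\in\{\mu/q,2\mu/q,\dots,\mu\}$ satisfies $\Phi(\lambda)\ge(1-2\alpha/q)\,C^\star$.*

*Proof.* The function $f$ is monotone, and $f(x)\ge x(T)-\alpha\lambda$ if no entry of $x$ exceeds $\lambda$. This gives the first statement. Together with (1) and $\mu\le f(\nu)$ it also gives the second.

Let $r^\star$ be the radii of an optimal decomposition, and let $\lambda^\star$ be the $(s-\alpha)$-th smallest of them. Then $\lambda^\star\in(0,\mu]$, and $\lambda^\star$ has the form $d(t,v)$. The vector with entries $\min\{r^\star_t,\lambda^\star\}$ is admissible and has sum $C^\star+\alpha\lambda^\star$. Therefore

$$\Phi(\lambda)\ge C^\star-\alpha(\lambda-\lambda^\star)\qquad\text{for }\lambda^\star\le\lambda\le\mu.$$

For the third statement take $\lambda=\lambda^\star$. For the fourth, round $\lambda^\star$ up to a multiple of $\mu/q$ and use $\mu\le2C^\star$. □

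### 2.2 Shrinking-based techniques

Both approximation algorithms of this article start with large balls and shrink them where they overlap. The initial balls can have total size $\Theta(sn)$, so a fast algorithm cannot list them. This is avoided by exploring all balls at the same pace, measured in work rather than in distance.

Let $M\ge1$ be an integer. An *$M$-shrinking rule* receives a vertex $v$, a set $Q$ of $M+1$ terminals whose current balls contain $v$, and the distances from these terminals to $v$. In time $O(M)$ it decreases some of their radii, so that at least one of their balls loses $v$.

**Proposition 3.** *Let initial radii $r\in\mathbb R^T$ and an $M$-shrinking rule be given. In time $O(M^2m\log n\log s)$ one can perform a sequence of applications of the rule after which each vertex lies in at most $M$ balls. The final balls and the distances from their centers to their vertices are obtained as well.*

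*Proof.* Each terminal $t$ runs its own Dijkstra search. The search has a binary heap, which initially contains $t$ with key 0, and a list $A_t$ of settled vertices in order of settlement. Each vertex records the lists that contain it and the corresponding distances. One *move* of the search is the following.

- If the vertex settled last has an edge not yet scanned from it, scan this edge and insert the other endpoint into the heap with its tentative distance. Duplicate entries are allowed.
- Otherwise, stop the search if the heap is empty or its minimum key is at least $r_t$. If the search does not stop, extract a minimum entry and append its vertex $v$ to $A_t$, unless $v\in A_t$ already.

If $v$ now lies in $M+1$ lists, apply the rule to $v$ and the owners of these lists. Then delete from the end of each of these lists all vertices that have left the corresponding ball. Any search that loses a vertex is stopped.

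After each move, $A_t\subseteq B(t,r_t)$ holds for all $t$, and each vertex lies in at most $M$ lists. Vertices are settled in order of distance and radii never increase, so every stopped search satisfies $A_t=B(t,r_t)$. Thus the result is correct once all searches have stopped.

Proceed in rounds, in each of which every running search makes one move. Let $\operatorname{vol}(A_t)$ be the sum of the degrees of the vertices in $A_t$. A search that is still running after $j\ge1$ rounds has never lost a vertex. It has therefore made at most $\operatorname{vol}(A_t)$ scans and at most $\operatorname{vol}(A_t)+1$ extractions, so $j\le3\operatorname{vol}(A_t)\le 6m$. On the other hand, $\sum_t\operatorname{vol}(A_t)\le2Mm$. Hence at most $6Mm/j$ searches are running after $j$ rounds, and the number of moves is at most

$$s+\sum_{j=1}^{6m}\min\Big\{s,\frac{6Mm}{j}\Big\}=O(Mm\log s).$$

If each deletion is charged to the move that settled the deleted vertex, a move costs $O(M+\log n)$. □

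The first application lets two overlapping balls give up equal amounts of radius. This is the local-ratio idea of Bar-Yehuda and Even for vertex cover [2]; see [3] for integer programs with two variables per constraint.

**Proposition 4.** *Let $0\le b\le\nu$. In time $O(m\log n\log s)$ one can compute an admissible $r\le b$ with*

$$r(T)\ge2\operatorname{opt}(b)-b(T).\tag{2}$$

*Proof.* Start with $r:=b$ and apply Proposition 3 with $M=1$ and the following rule. If $v$ lies in the balls of $t$ and $u$, decrease both $r_t$ and $r_u$ by

$$\sigma:=\min\{r_t-d(t,v),\ r_u-d(u,v)\}>0.$$

The radii stay non-negative, so the final vector is admissible. If $\Sigma$ is the sum of all values $\sigma$, then $r(T)=b(T)-2\Sigma$.

Let $r^\star$ attain $\operatorname{opt}(b)$, and consider one application of the rule. The balls of $r^\star$ are disjoint, so one of the two terminals, say $t$, satisfies $r^\star_t\le d(t,v)$. With $r_t$ denoting the radius before the application, it follows that

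$$(r_t-\sigma,\,r_t]\subseteq(r^\star_t,\,b_t].$$

Charge this interval of length $\sigma$ to $t$. Intervals charged to the same terminal are disjoint. Hence $\Sigma\le b(T)-r^\star(T)$, which proves (2). □

### 2.3 Combining shrinking and Voronoi regions

Inequality (2) is weak only if $\operatorname{opt}(b)$ is close to $b(T)/2$. In that case the Voronoi decomposition is nearly optimal.

**Proposition 5.** *Ratio $3/2$ can be achieved in polynomial time, even if $\alpha$ is part of the input. For $0<\varepsilon\le1$, ratio $3/2+\varepsilon$ can be achieved in time*

$$O\big((1+\alpha/\varepsilon)\,m\log n\log s\big).$$

*In both cases the returned decomposition has value at least $C_{Vor}$.*

*Proof.* For a given $\lambda$, apply Proposition 4 to $b^\lambda$ and turn the result into a decomposition $H$ by Proposition 1. The first two statements of Proposition 2 and inequality (2) yield

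$$C_H+2C_{Vor}\ge\big(2\operatorname{opt}(b^\lambda)-b^\lambda(T)-\alpha\lambda\big)+\big(b^\lambda(T)-\alpha\lambda\big)=2\Phi(\lambda).$$

Consequently,

$$\max\{C_H,C_{Vor}\}\ge\tfrac23\,\Phi(\lambda).\tag{3}$$

Try the at most $sn$ values $\lambda=d(t,v)\in(0,\mu]$ and return the best decomposition found, the Voronoi decomposition included. By (3) and Proposition 2, its value is at least $\frac23C^\star$.

For the faster algorithm, try only the $q:=1+\lceil6\alpha/\varepsilon\rceil$ values from the fourth statement of Proposition 2. The result has value at least $\frac23(1-\varepsilon/3)C^\star\ge C^\star/(3/2+\varepsilon)$. □

The matching lower bound uses the following theorem from [12]. Here $\iota(F)$ denotes the maximum size of an independent set of a graph $F=(V_F,E_F)$.

> For each fixed integer $k\ge4$ it is $\mathcal{NP}$-hard to distinguish graphs with $\iota(F)>(\frac12-\frac1k)|V_F|$ from graphs with $\iota(F)<\frac1k|V_F|$.

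Khot and Regev [10] had obtained this gap under the Unique Games Conjecture. The first construction below is the subdivision that Rehfeldt and Koch used for their hardness proof [15, Proposition 4].

**Proposition 6.** *Fix $\alpha\ge0$ and $1\le\gamma<3/2$. By the theorem just quoted, achieving ratio $\gamma$ is $\mathcal{NP}$-hard. This holds on bipartite graphs with unit costs, and also on three-dimensional grids with two layers and positive costs.*

*Proof.* Take a graph from the quoted theorem. By using disjoint copies, we may assume that it is larger than any prescribed constant. Add a vertex adjacent to all others, which does not change the independence number. Call the resulting graph $F$, and set $s:=|V_F|$.

For the first instance, subdivide each edge of $F$ once, give all edges cost 1, and let $T:=V_F$. Call $\{t\}$ the *row* of $t\in V_F$, and call the vertex subdividing $e\in E_F$ the *column* of $e$.

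For the second instance, order $V_F$ and $E_F$ arbitrarily and take the grid on $V_F\times E_F\times\{1,2\}$. The row of $t$ is the path $\{t\}\times E_F\times\{1\}$, and one of its vertices is the terminal $t$. The column of $e$ is the path $V_F\times\{e\}\times\{2\}$. Choose positive costs on these paths so that each has length at most $\kappa:=1/(3s)$. If $t\in e$, the edge between $(t,e,1)$ and $(t,e,2)$ gets cost 1. All other edges get cost 3.

We claim that both instances satisfy

$$s+\iota(F)-2\alpha\le C^\star\le s+\iota(F)+1.\tag{4}$$

The ball $B(t,1)$ lies in the row of $t$. The ball $B(t,2)$ lies in the union of this row and the columns of the edges at $t$. So the vector that is 2 on a maximum independent set and 1 elsewhere is admissible, which gives the left inequality.

Conversely, let $H$ be a decomposition. The column of an edge lies within distance $1+2\kappa$ of both terminals of that edge. Hence the terminals with $r_H(t)>1+2\kappa$ are independent in $F$. Moreover, $r_H(t)\le\nu_t\le2+3\kappa$ for all $t$, because $F$ has no isolated vertex. Thus $C_H\le s+\iota(F)+3\kappa s$, which is the right inequality.

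By (4), the two cases of the theorem give $C^\star\ge(\frac32-\frac1k)s-2\alpha-1$ and $C^\star\le(1+\frac1k)s+1$, respectively. For sufficiently large $k$ and $s$ the quotient of these values exceeds $\gamma$. □

## 3 Decompositions for minor-closed graph classes

The second layer in Proposition 6 is essential. This section shows that on planar graphs, and on all graphs without a fixed minor, the optimum can be approached arbitrarily closely.

### 3.1 Bounding the overlap

The first step works in every graph. If many balls reach well beyond a vertex, all of them can be cut back to that vertex at little cost, because an optimal solution gives it to at most one of them.

**Proposition 7.** *Let $0\le b\le\nu$, let $1/\delta\ge2$ be an integer, and set $M:=\delta^{-2}$. In time $O(M^2m\log n\log s)$ one can compute a vector $\rho$ with $0\le\rho\le(1-\delta)b$ such that each vertex lies in at most $M$ of the balls $B(t,\rho_t)$, and*

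$$\operatorname{opt}(\rho)\ge\operatorname{opt}(b)-2\delta\,b(T).\tag{5}$$

*Proof.* Maintain a vector $a$, initially equal to $b$, and apply Proposition 3 to the radii $a-\delta b$. Given $v$ and $Q$, the rule sets $a_t:=d(t,v)$ for all $t\in Q$.

Consider one application, and let $\sigma_t$ be the decrease of $a_t$. Since $v$ was in the ball of $t$, we have $\sigma_t>\delta b_t$ and $d(t,v)<b_t$ for all $t\in Q$. Let $r$ attain $\operatorname{opt}(a)$ before the application. At most one $u\in Q$ satisfies $r_u>d(u,v)$. If there is none, $\operatorname{opt}(a)$ does not change. Otherwise, lowering $r_u$ to $d(u,v)$ shows that $\operatorname{opt}(a)$ decreases by at most $\sigma_u$. Each of the $M$ terminals $t\in Q\setminus\{u\}$ satisfies

$$\sigma_u\le\nu_u-d(u,v)\le d(t,v)<b_t<\sigma_t/\delta.$$

Summing over them and dividing by $M$ gives $\sigma_u\le\delta\sum_{t\in Q}\sigma_t$.

So each application decreases $\operatorname{opt}(a)$ by at most $\delta$ times the decrease of $a(T)$. Since $a$ stays non-negative, the final vector satisfies $\operatorname{opt}(a)\ge\operatorname{opt}(b)-\delta b(T)$. Set $\rho:=\max\{a-\delta b,0\}$. Replacing an admissible $r\le a$ by $\min\{r,\rho\}$ loses at most another $\delta b(T)$. □

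### 3.2 From bounded overlap to bounded treewidth

From now on let $G$ have no $K_h$-minor, for a fixed $h$. Then there is an integer $\beta=\beta(h)$ such that every simple minor of $G$ with $k$ vertices has at most $\beta k$ edges; see, for example, [5]. For the vector $\rho$ from Proposition 7 define

$$T':=\{t\in T\mid\rho_t>0\},\qquad Q_v:=\{t\in T'\mid v\in B(t,\rho_t)\}.$$

The *conflict graph* $X$ has vertex set $T'$, and two terminals are adjacent if they lie in a common set $Q_v$.

The next proposition collects two known ideas, with proofs for completeness. Minors that support a system of balls were constructed by Browne and Chang [6]. The edge count is a sampling argument of Clarkson–Shor type, which Bousquet et al. [5] applied to balls in minor-free graphs.

**Proposition 8.** *Let $U\subseteq T'$.*

1. *In time $O(Mn+m)$ one can compute a minor $D_U$ of $G$ with vertex set $U$ in which every non-empty set $Q_v\cap U$ induces a connected subgraph.*
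2. *The induced subgraph $X[U]$ has at most $3\beta M|U|$ edges.*

*Proof.* Set $g_t(v):=\rho_t-d(t,v)$. Assign each vertex $v$ with $Q_v\cap U\ne\emptyset$ to the terminal $t\in U$ that maximizes $g_t(v)$, breaking ties by a fixed order. Each $t\in U$ is assigned to itself, because $Q_t=\{t\}$. If $w$ lies on a shortest path from $t$ to $v$, the triangle inequality gives

$$g_z(v)-g_t(v)\ge g_z(w)-g_t(w)\qquad\text{for all }z\in U.\tag{6}$$

Hence, if $v$ is assigned to $t$, then so is $w$. The vertices assigned to a terminal therefore form a connected set. Contract these sets and delete all unassigned vertices to obtain $D_U$.

Now let $t\in Q_v\cap U$ be arbitrary. Each vertex $w$ on a shortest path from $t$ to $v$ is assigned to some $z\in U$ with $g_z(w)\ge g_t(w)$. By (6), $g_z(v)\ge g_t(v)>0$, so $z\in Q_v$. The path thus yields a walk in $D_U$, inside $Q_v\cap U$, from $t$ to the terminal to which $v$ is assigned. This proves the first statement.

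For the second, let $R$ contain each element of $U$ independently with probability $1/M$. Consider an edge $\{t,u\}$ of $X[U]$ and a vertex $v$ with $t,u\in Q_v$. Since $|Q_v|\le M$, the event $Q_v\cap R=\{t,u\}$ has probability at least

$$M^{-2}(1-1/M)^{M-2}\ge 1/(3M^2).$$

In this event $\{t,u\}$ is an edge of $D_R$. The expected number of edges of $D_R$ is at most $\beta|U|/M$, and the claim follows. □

Two further tools are needed.

- For fixed $h$ and any $k\ge2$, the vertices of a $K_h$-minor-free graph can be partitioned in polynomial time into $k$ sets such that deleting any one set leaves treewidth $O(k)$ [7]. For planar graphs, the breadth-first layers modulo $k$ give such a partition in linear time [1].
- For a graph with $n$ vertices and treewidth $w$, a tree decomposition of width at most $5w+4$ can be found in time $2^{O(w)}n$ [4].

The conflict graph need not be $K_h$-minor-free, so these tools are applied to $D_U$ instead.

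**Proposition 9.** *Fix $\alpha$ and $h$, and let $0<\varepsilon<1$. If $G$ has no $K_h$-minor, a decomposition with $C_H\ge(1-\varepsilon)C^\star$ can be computed in time $2^{O(\varepsilon^{-10})}n^{O(1)}$. If $G$ is planar, the time is $2^{O(\varepsilon^{-10})}n\log^2n$.*

*Proof.* Set $q:=\lceil12(1+\alpha)/\varepsilon\rceil$ and $\delta:=1/q$. For each $\lambda\in\{\mu/q,\dots,\mu\}$ apply Proposition 7 to $b:=b^\lambda$ and perform the three steps below. Return the best decomposition found.

First, remove the terminals of large degree in $X$. If $t$ and $u$ are adjacent, then

$$b_t\le d(t,u)<\rho_t+\rho_u\le(1-\delta)b_t+b_u.$$

Thus $\delta b_t<b_u$, and by symmetry $b_t+b_u\le\frac2\delta\min\{b_t,b_u\}$. Apply the second statement of Proposition 8 to the sets $\{t\in T'\mid b_t>x\}$ and integrate over $x\ge0$. This gives

$$\sum_{\{t,u\}\in E_X}\min\{b_t,b_u\}\le3\beta M\,b(T),$$

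where $E_X$ is the edge set of $X$. It follows that

$$\sum_{t\in T'}b_t\deg_X(t)\le6\beta\delta^{-3}\,b(T).$$

Let $\Delta:=6\beta\delta^{-4}$ and $U:=\{t\in T'\mid\deg_X(t)\le\Delta\}$. Then $b(T'\setminus U)\le\delta b(T)$.

Second, reduce the treewidth. Let $N[\cdot]$ denote closed neighborhoods in $X[U]$. Partition $U$ into $k:=(\Delta+1)/\delta$ sets such that deleting any one of them from $D_U$ leaves treewidth $O(k)$. Each terminal lies in the closed neighborhoods of at most $\Delta+1$ of these sets. So one of them, say $Z$, satisfies $b(N[Z])\le\delta b(T)$. Set $W:=U\setminus N[Z]$.

For $t\in W$, the set $N[t]$ avoids $Z$. It is the union of the sets $Q_v\cap U$ with $v\in B(t,\rho_t)$, all of which contain $t$. By Proposition 8, it is therefore connected in $D_U-Z$. Compute a tree decomposition of $D_U-Z$ of width $O(k)$, and replace each bag $A$ by $N[A]\cap W$. A terminal $t\in W$ appears in a new bag exactly if the old bag meets $N[t]$, and these bags form a subtree. An edge $\{t,u\}$ of $X[W]$ is contained in each new bag whose old bag contained $t$. Hence the result is a tree decomposition of $X[W]$, of width $O(k\Delta)=O(\delta^{-9})$.

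Third, maximize $r(T)$ over all admissible vectors with $r_t=0$ outside $W$ and $r_t\in\{0,\delta\rho_t,2\delta\rho_t,\dots,\rho_t\}$ on $W$. Each variable has $q+1$ values. Each disjointness constraint concerns the two ends of an edge of $X[W]$, and the forbidden pairs of values can be read off from the sets $Q_v$ and the stored distances. Dynamic programming over the tree decomposition thus finds a maximizer $r$ in time $q^{O(q^9)}n$. Turn $r$ into a decomposition $H$ by Proposition 1.

To bound $r(T)$, take a vector that attains $\operatorname{opt}(\rho)$. Setting it to zero outside $W$ loses at most $2\delta b(T)$. Rounding it down to the permitted values loses at most $\delta b(T)$. With (5) this gives $r(T)\ge\operatorname{opt}(b)-5\delta b(T)$.

Proposition 2 yields $b(T)\le2(1+\alpha)C^\star$. For the value of $\lambda$ from its fourth statement we conclude

$$C_H\ge\Phi(\lambda)-5\delta\,b(T)\ge\big(1-2\alpha\delta-10(1+\alpha)\delta\big)C^\star\ge(1-\varepsilon)C^\star.$$

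Since $m=O(n)$, everything except the partition of $U$ takes time $2^{O(\varepsilon^{-10})}n\log^2n$. The partition takes polynomial time in general and linear time on planar graphs. □

### 3.3 Combining algorithms and hardness

It remains to identify the minor-closed classes on which the problem can be solved exactly.

**Proposition 10.** *If $G$ has treewidth $w$, an optimal decomposition can be computed in time $n^{O(w)}$, for any $\alpha$.*

*Proof.* By Proposition 2 it suffices to find a vector attaining $\operatorname{opt}(b)$ for at most $sn$ vectors $b=b^\lambda$. By Proposition 1, some such vector has the form $\min\{r_H,b\}$. Its entry at $t$ therefore lies in

$$R_t:=\big\{\min\{d(t,v),b_t\}\mid v\in V\setminus\{t\}\big\}.$$

Give each vertex $v$ either no label or a label $(t,x)$ with $x\in R_t$ and $v\in B(t,x)$. For each edge require that if one endpoint has label $(t,x)$ and the other lies in $B(t,x)$, then both have this label. A terminal $t$ with label $(t,x)$ earns profit $x$.

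Balls are connected, so a label that occurs at all covers its entire ball, including the center. Hence feasible labelings correspond to admissible vectors with $r_t\in R_t\cup\{0\}$, and the profit is $r(T)$. There are at most $sn$ labels, and all constraints concern single vertices or edges of $G$. A best labeling can thus be found by dynamic programming over a tree decomposition of $G$, in time $n^{O(w)}$. □

**Corollary 11.** *Fix $\alpha\ge0$ and a minor-closed class $\mathcal G$. Consider the maximization of $C_H$ on graphs from $\mathcal G$, with arbitrary terminals and positive costs.*

1. *If $\mathcal G$ omits some planar graph, the problem can be solved in polynomial time.*
2. *If $\mathcal G$ contains all planar graphs but not all graphs, the problem is $\mathcal{NP}$-hard and has an efficient polynomial-time approximation scheme.*
3. *If $\mathcal G$ contains all graphs, ratio $3/2$ can be achieved in polynomial time. By the theorem of [12], every smaller constant ratio is $\mathcal{NP}$-hard.*

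*Proof.* In the first case $\mathcal G$ has bounded treewidth [17], so Proposition 10 applies. In the second case Proposition 9 provides the scheme. For the hardness, the reduction from independent set in [15, Proposition 4] only subdivides edges and attaches leaves. It therefore preserves planarity, and independent set is $\mathcal{NP}$-hard on connected planar graphs [9]. The third case is Propositions 5 and 6. □

## 4 Conclusion and outlook

This article has classified the approximability of terminal-regions decompositions on all minor-closed graph classes, for every fixed $\alpha$. The algorithms also apply to the prize-collecting version of [16], in which each radius is capped by a prize $p(t)>0$. It suffices to replace $\nu$ by $\min\{\nu,p\}$ and $r_H$ by $\min\{r_H,p\}$, and to include the prizes among the candidates for $\lambda$.

No computational experiments have been performed. The scheme of Proposition 9 is mainly of theoretical interest. The faster algorithm of Proposition 5 consists of interleaved shortest-path searches and never returns less than the Voronoi bound, so it would be natural to compare it with the heuristics of [15, 16]. It remains open whether minor-free graphs admit a polynomial-time approximation scheme when $\alpha$ is part of the input.
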